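# A Short Soundness Proof for the π-Core Rely-Guarantee Proof System

Claude

*Autonomous unpublished manuscript*

**Abstract.** π-Core is an event-based language for concurrent reactive systems, introduced by Zhao, Sanán, Zhang and Liu together with a rely-guarantee proof system for partial correctness. Their soundness proof imports the soundness of the program rules and then decomposes computations, first into runs of events and then into runs of parallel components. We prove the same theorem, for all sixteen rules and the original notion of validity, with no imported result and no decomposition. The proof rests on one short lemma about reachability, which allows a verified subprogram or event to be skipped over. Loops and event sets then require only a check of their first step. The proof also shows that five side conditions of the rules can be dropped. It has not been mechanised.

**Keywords.** Rely-guarantee, soundness, concurrent reactive systems, operational semantics

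## 1 Introduction

Operating system kernels and device controllers wait for events and answer each one by running a handler. With interrupts or several cores, handlers interleave on shared state. The rely-guarantee method [2] verifies each component against a relation that bounds the interference it may suffer. Zhao et al. [1] brought the method to such systems through the language π-Core. Their main theorem states that its proof system is sound.

The classical soundness proofs for rely-guarantee rules take a computation of a compound program and extract computations of its parts [3, 4, 6]. The proof in [1] follows this line. It takes the program rules from [3, 4]. For event systems it defines simulation and serialization of computations, and for parallel systems it defines a conjoin relation. Each of these two levels needs a decomposition lemma. The later PiCore framework [5] redesigns the event language and simplifies the proof through a modular definition of computations.

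A second line of work reasons about configurations. Coleman and Jones [7] work with an operational semantics that includes interference. Vafeiadis [8] uses a step-indexed safety predicate, and Derrick et al. [9] use a coinductive one. This is the simplest earlier method known to us, and the closest to ours. When it is applied rule by rule, sequencing and iteration each need an induction or coinduction. For iteration, the claim must first be strengthened to describe partly executed bodies.

In this paper, we examine partly executed terms only once. In π-Core, program sequences, loops, event sequences and event sets all run by way of a term of the form "finish $e$, then continue as $u$". If $e$ is already verified, nothing can go wrong before control reaches $u$. One lemma expresses this while allowing $u$ to be the very term under verification, so it handles sequencing and iteration together.

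The ingredients have known origins. Our safety predicate is a reachability form of the notions in [7–9], and our invariant for parallel composition is the usual one in that approach. The lemma combines Floyd's cut points [10] with coinduction up to context [11]; related principles appear in [12, 13]. Our contribution is the reduction of the whole proof system to this lemma. In detail:

1. We prove the soundness theorem of [1] for programs, events, event systems and parallel event systems, including the auxiliary rules. The proof is one lemma and one induction on derivations. (Section 3.3)
2. We show that the theorem survives the removal of five side conditions, three of them from the rule for event sets. (Section 3.3)
3. We deduce the invariant theorem of [1], with the explicit assumption that the derivation is built from the given event specifications. (Section 3.4)

## 2 The π-Core Language

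This section and Sections 3.1 and 3.2 recall the definitions of [1].

### 2.1 Abstract Syntax

Let $b,g$ be sets of states, $f$ a function on states, $r$ a relation on states, and $l$ an event name. Programs, events and event systems are given by

$$
\begin{aligned}
P &::= \mathbf{Basic}\ f \mid \mathbf{Nondt}\ r \mid \mathbf{Await}\ b\ P \mid \mathbf{Cond}\ b\ P_1\ P_2 \mid \mathbf{While}\ b\ P \mid P_1;;P_2 \mid \bot\\
\mathcal E &::= \mathbf{Event}\,(l,g,P) \mid \lfloor P\rfloor\\
\mathcal S &::= \{\mathcal E_0,\dots,\mathcal E_n\} \mid \mathcal E\oplus\mathcal S .
\end{aligned}
$$

A parallel event system $\mathcal{PS}$ maps each identifier in a set $\mathcal K$ to an event system.

A *term* $t$ is an object of any of these four kinds. The *final* terms are $\bot$ and $\lfloor\bot\rfloor$, so event systems and parallel event systems are never final. We write $e\triangleright u$ for either kind of sequence, $P_1;;P_2$ or $\mathcal E\oplus\mathcal S$. If $t$ is an event set or a parallel event system, $t(i)$ denotes its $i$-th component.

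### 2.2 Operational Semantics

A *configuration* is a pair $(t,s)$ of a term and a state. Table 1 defines the *actions* $(t,s)\to(t',s')$ inductively. Final terms have no actions.

**Table 1.** Actions from $(t,s)$

| $t$ | Target | Condition |
|---|---|---|
| $\mathbf{Basic}\ f$ | $(\bot,f(s))$ | none |
| $\mathbf{Nondt}\ r$ | $(\bot,s')$ | $(s,s')\in r$ |
| $\mathbf{Await}\ b\ P$ | $(\bot,s')$ | $s\in b$ and $(P,s)\to^*(\bot,s')$ |
| $\mathbf{Cond}\ b\ P_1\ P_2$ | $(P_1,s)$, resp. $(P_2,s)$ | $s\in b$, resp. $s\notin b$ |
| $\mathbf{While}\ b\ P$ | $(P;;t,\ s)$, resp. $(\bot,s)$ | $s\in b$, resp. $s\notin b$ |
| $\mathbf{Event}\,(l,g,P)$ | $(\lfloor P\rfloor,s)$ | $s\in g$ |
| $\lfloor P\rfloor$ | $(\lfloor P'\rfloor,s')$ | $(P,s)\to(P',s')$ |
| $e\triangleright u$ | $(e'\triangleright u,\ s')$ | $(e,s)\to(e',s')$ with $e'$ not final |
| $e\triangleright u$ | $(u,s')$ | $(e,s)\to(e',s')$ with $e'$ final |
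| event set | $(\mathcal E'\oplus t,\ s')$ | $(t(i),s)\to(\mathcal E',s')$ |
| parallel system | $(t(i\mapsto\mathcal S'),\ s')$ | $(t(i),s)\to(\mathcal S',s')$ |

Above the program level, the transitions of [1] also carry labels and an event context recording the running events. No specification mentions these. Erasing them turns every action of [1] into an action of Table 1. In [1] the step of an event set must be the triggering of a basic event, but we will not need this restriction.

### 2.3 Computation

An *environment transition* keeps the term and may change the state and the event context. A *computation* of $t$ is a finite nonempty sequence of configurations, with event contexts, whose first term is $t$. Each consecutive pair must be an action of [1] or an environment transition.

## 3 Compositional Verification of Functional Correctness and Safety

We first recall validity and the proof rules. We then prove soundness and apply it to invariants.

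### 3.1 Rely-Guarantee Specification

A specification $\langle p,R,G,q\rangle$ consists of a pre-condition $p$ and a post-condition $q$, which are sets of states, and a rely $R$ and a guarantee $G$, which are relations on states.

- A computation satisfies the *assumption* $A(p,R)$ if its first state is in $p$ and the state change of each environment transition is in $R$.
- It satisfies the *commitment* $C(G,q)$ if the state change of each action is in $G$ and, when its last term is final, its last state is in $q$.

Validity, written $\models t\ \mathbf{sat}\ \langle p,R,G,q\rangle$, means that every computation of $t$ satisfying $A(p,R)$ satisfies $C(G,q)$.

### 3.2 Compositional Proof Rules

A set of states is *stable under* a relation if it contains its own image under that relation. In Table 2, "stable" means stable under $R$. We abbreviate $\vdash t'\ \mathbf{sat}\ \langle p',R,G,q'\rangle$ to $\{p'\}\,t'\,\{q'\}$. The identity relation is $Id$ and the universal set is $UNIV$.

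The rules EvtSet and Par share the following premises, for every component index $i$:

$$
\vdash t(i)\ \mathbf{sat}\ \langle p_i,R_i,G_i,q_i\rangle,\qquad p\subseteq p_i,\qquad R\subseteq R_i,\qquad G_i\subseteq G. \tag{1}
$$

**Table 2.** Rules with conclusion $\vdash t\ \mathbf{sat}\ \langle p,R,G,q\rangle$. The five conditions marked † will not be used.

| Rule | $t$ | Premises |
|---|---|---|
| Basic | $\mathbf{Basic}\ f$ | $(s,f(s))\in G$ and $f(s)\in q$ for all $s\in p$; $p,q$ stable |
| Nondt | $\mathbf{Nondt}\ r$ | $(s,s')\in G$ and $s'\in q$ whenever $s\in p$ and $(s,s')\in r$; $p,q$ stable; † $p\subseteq\operatorname{dom}r$ |
| Await | $\mathbf{Await}\ b\ P$ | $\vdash P\ \mathbf{sat}\ \langle p\cap b\cap\{V\},Id,UNIV,\{s':(V,s')\in G\}\cap q\rangle$ for all states $V$; $p,q$ stable |
| Cond | $\mathbf{Cond}\ b\ P_1\ P_2$ | $\{p\cap b\}\,P_1\,\{q\}$; $\{p\setminus b\}\,P_2\,\{q\}$; $p$ stable; $Id\subseteq G$ |
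| While | $\mathbf{While}\ b\ P$ | $\{p\cap b\}\,P\,\{p\}$; $p\setminus b\subseteq q$; $p,q$ stable; $Id\subseteq G$ |
| BasicEvt | $\mathbf{Event}\,(l,g,P)$ | $\{p\cap g\}\,P\,\{q\}$; $p$ stable; $Id\subseteq G$ |
| Inner | $\lfloor P\rfloor$ | $\{p\}\,P\,\{q\}$ |
| Seq, EvtSeq | $e\triangleright u$ | $\{p\}\,e\,\{m\}$; $\{m\}\,u\,\{q\}$ |
| EvtSet | event set | (1); $q_i\subseteq p_j$ for all $i,j$; † $p$ stable; † $Id\subseteq G$; † $q_i\subseteq q$ for all $i$ |
| Par | parallel system | (1); $G_i\subseteq R_j$ for all $i\ne j$; † $q_i\subseteq q$ for all $i$ |
| Conseq | any term | $\vdash t\ \mathbf{sat}\ \langle p',R',G',q'\rangle$; $p\subseteq p'$; $R\subseteq R'$; $G'\subseteq G$; $q'\subseteq q$ |

There are also four auxiliary rules for programs.

- UnPre: from $\{p\}P\{q\}$ and $\{p'\}P\{q\}$ infer $\{p\cup p'\}P\{q\}$.
- IntPost: from $\{p\}P\{q\}$ and $\{p\}P\{q'\}$ infer $\{p\}P\{q\cap q'\}$.
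- UnivPre: from $\vdash P\ \mathbf{sat}\ \langle\{v\},R,G,q\rangle$ for all $v\in p$ infer $\{p\}P\{q\}$.
- EmptyPre: infer $\vdash P\ \mathbf{sat}\ \langle\emptyset,R,G,q\rangle$ with no premises.

### 3.3 Soundness of Proof System

**Theorem 1 (Soundness).** *Let $t$ be a program, event, event system or parallel event system. If $\vdash t\ \mathbf{sat}\ \langle p,R,G,q\rangle$, then $\models t\ \mathbf{sat}\ \langle p,R,G,q\rangle$. This remains true if the conditions marked † are deleted from the rules.*

We view configurations as the vertices of a directed graph and show that certain vertices cannot be reached.

**Definition 1 (Safe Configurations).** Fix $R$, $G$ and $q$.

- The *successors* of $(t,s)$ are the targets of its actions and the configurations $(t,s')$ with $(s,s')\in R$.
- $(t,s)$ is *faulty* if it has an action $(t,s)\to(t',s')$ with $(s,s')\notin G$, or if $t$ is final and $s\notin q$.
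- $(t,s)$ is *safe* if no faulty configuration is reachable from it in zero or more successor steps.

We write $\mathit{Safe}(R,G,q)$ for the set of safe configurations. Three facts can be read off the definition.

**(S1)** A safe configuration is not faulty, and its successors are safe.

**(S2)** $\mathit{Safe}(R,G,q)$ can only grow when $R$ shrinks or when $G$ or $q$ grows, since this only removes edges or faults. Also, $\mathit{Safe}(R,G,q)\cap\mathit{Safe}(R,G,q')\subseteq\mathit{Safe}(R,G,q\cap q')$, since a fault for $q\cap q'$ is a fault for $q$ or for $q'$.

**(S3)** If $(P,s)$ is safe, so is $(\lfloor P\rfloor,s)$, since removing the brackets preserves edges and faults.

The next definition adds to a set $X$ the configurations that we may skip over when verifying $X$.

**Definition 2 (Covered Configurations).** Fix $R$, $G$, $q$ and a set $X$ of configurations. A configuration is *covered* if

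- (a) it belongs to $X$, or
- (b) it belongs to $\mathit{Safe}(R,G,q)$, or
- (c) it has the form $(e\triangleright u,s)$, and for some set of states $m$,

$$(e,s)\in\mathit{Safe}(R,G,m)\qquad\text{and}\qquad\{u\}\times m\subseteq X\cup\mathit{Safe}(R,G,q).$$

**Lemma 1.** *Fix $R$, $G$ and $q$. Suppose that no member of $X$ is faulty and that all successors of members of $X$ are covered. Then every covered configuration is safe.*

*Proof.* It suffices to show that a covered configuration is not faulty and has only covered successors, for then no path from it reaches a fault. For kind (a) this is the hypothesis, and for kind (b) it is (S1).

Let $(e\triangleright u,s)$ be of kind (c). We apply (S1) to $(e,s)\in\mathit{Safe}(R,G,m)$. If $(s,s')\in R$, then $(e,s')\in\mathit{Safe}(R,G,m)$, so $(e\triangleright u,s')$ is of kind (c).

An action of $(e\triangleright u,s)$ comes from an action $(e,s)\to(e',s')$. Hence $(s,s')\in G$ and $(e',s')\in\mathit{Safe}(R,G,m)$. If $e'$ is not final, the target is $(e'\triangleright u,s')$, which is of kind (c). If $e'$ is final, then $s'\in m$, so the target $(u,s')$ is of kind (a) or (b).

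Finally, $e\triangleright u$ is not final and we have seen that its actions from $s$ respect $G$. So $(e\triangleright u,s)$ is not faulty. ∎

*Proof of Theorem 1.* We show that $\vdash t\ \mathbf{sat}\ \langle p,R,G,q\rangle$ implies

$$\{t\}\times p\ \subseteq\ \mathit{Safe}(R,G,q). \tag{2}$$

This is enough. After erasing event contexts, a computation of $t$ that satisfies $A(p,R)$ is a path of successor steps starting in $\{t\}\times p$. By (2) it contains no faulty configuration, so it satisfies $C(G,q)$.

We prove (2) by induction on the derivation, and write IH for the induction hypothesis.

**Conseq, Inner and the auxiliary rules.** Conseq and IntPost follow from (S2), and Inner follows from (S3). UnPre, UnivPre and EmptyPre hold because (2) is a condition on each state of $p$ separately.

**Seq and EvtSeq.** Apply Lemma 1 with $X=\emptyset$. For $s\in p$, the two induction hypotheses say that $(e\triangleright u,s)$ is of kind (c).

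**Basic, Nondt, Await, Cond, While and BasicEvt.** Since $\bot$ has no actions, Lemma 1 with $X=\{\bot\}\times q$ gives:

$$\text{if } q \text{ is stable under } R \text{ and } s\in q,\text{ then } (\bot,s) \text{ is safe.} \tag{3}$$

Now take $X=\{t\}\times p$. In all six rules $t$ is not final and $p$ is stable, so $R$-steps stay in $X$. By Lemma 1 it remains to check that each action from $(t,s)$ with $s\in p$ respects $G$ and has a covered target.

- *Basic, Nondt.* The target is $(\bot,s')$, and the premises give $(s,s')\in G$ and $s'\in q$. The target is safe by (3).
- *Await.* The target is $(\bot,s')$, where $s\in b$ and $(P,s)\to^*(\bot,s')$. By IH for $V=s$, the configuration $(P,s)$ is safe for the specification in that premise. So the reachable final state $s'$ is in its post-condition, that is, $(s,s')\in G$ and $s'\in q$. The target is safe by (3).

In the other three rules the action keeps the state, so it respects $G\supseteq Id$.

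- *Cond.* The target is $(P_1,s)$ with $s\in p\cap b$, or $(P_2,s)$ with $s\in p\setminus b$. It is safe by IH.
- *While.* If $s\notin b$, then $s\in q$ and the target $(\bot,s)$ is safe by (3). If $s\in b$, then $(P,s)\in\mathit{Safe}(R,G,p)$ by IH, so the target $(P;;t,\ s)$ is of kind (c) with $m=p$.
- *BasicEvt.* The target is $(\lfloor P\rfloor,s)$ with $s\in p\cap g$. It is safe by IH and (S3).

**EvtSet and Par.** Put $\Sigma_i=\mathit{Safe}(R_i,G_i,q_i)$, so that IH reads $\{t(i)\}\times p_i\subseteq\Sigma_i$. Take

$$X=\{(v,s) : (v(i),s)\in\Sigma_i\text{ for all } i\}.$$

Here $v=t$ for EvtSet, while for Par $v$ ranges over all parallel event systems on $\mathcal K$. Since $p\subseteq p_i$ for all $i$, the set $X$ contains $\{t\}\times p$. So it suffices to check the hypotheses of Lemma 1.

No such $v$ is final. By (S1) and $R\subseteq R_i$, all $R$-steps stay in $X$. An action from $(v,s)\in X$ comes from an action $(v(i),s)\to(w,s')$ of one component. By (S1),

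$$(s,s')\in G_i\subseteq G\qquad\text{and}\qquad(w,s')\in\Sigma_i .$$

It remains to see that the target is covered.

- *EvtSet.* The target is $(w\oplus t,s')$. By (S2), $(w,s')\in\mathit{Safe}(R,G,q_i)$. Since $q_i\subseteq p_j$ for all $j$, IH gives $\{t\}\times q_i\subseteq X$. So the target is of kind (c) with $m=q_i$.
- *Par.* The target is $(v(i\mapsto w),s')$. For $j\ne i$ we have $(s,s')\in G_i\subseteq R_j$, so $(v(j),s')\in\Sigma_j$ by (S1). So the target belongs to $X$.

This covers all sixteen rules, and no condition marked † was used. ∎

The argument puts no bound on the number of components. It therefore applies to infinite $\mathcal K$, and to the infinite event sets that arise from parameterised events.

### 3.4 Safety Verification

A set $I$ of states is an *invariant* of $\mathcal{PS}$ with respect to $Init$ if every computation of $\mathcal{PS}$ that starts in $Init$ and has no environment transition stays in $I$.

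The invariant theorem of [1] uses a function $\Gamma$ that assigns a specification to each event. It is understood there that these specifications are the ones used in the derivation. To make this precise, we say that a derivation is *built from* $\Gamma$ if, in each use of EvtSeq or EvtSet, every premise about an event $\mathcal E$ is the judgement $\vdash\mathcal E\ \mathbf{sat}\ \Gamma(\mathcal E)$ or is obtained from it by Conseq.

**Theorem 2 (Invariant Verification).** *Suppose that*

- *$\vdash\mathcal{PS}\ \mathbf{sat}\ \langle Init,\emptyset,UNIV,UNIV\rangle$ has a derivation built from $\Gamma$;*
- *$Init\subseteq I$;*
- *$I$ is stable under the guarantee of $\Gamma(\mathcal E)$ for each event $\mathcal E$ of $\mathcal{PS}$.*

*Then $I$ is an invariant of $\mathcal{PS}$ with respect to $Init$.*

*Proof.* Let $H=\{(s,s') : s\in I\Rightarrow s'\in I\}$. It contains $Id$ and the guarantee of each $\Gamma(\mathcal E)$ with $\mathcal E$ in $\mathcal{PS}$. In the derivation, intersect with $H$ the guarantee of every judgement about an event system or parallel event system, and of every event premise of EvtSeq and EvtSet.

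The modified event premises still follow from $\Gamma$ by Conseq. In the rules applied to systems, the side conditions on guarantees have the forms $G'\subseteq G$, $Id\subseteq G$ and $G_i\subseteq R_j$, all of which survive the change. Hence $\vdash\mathcal{PS}\ \mathbf{sat}\ \langle Init,\emptyset,H,UNIV\rangle$.

A computation from $Init$ without environment transitions satisfies $A(Init,\emptyset)$. By Theorem 1 all its steps lie in $H$. It starts in $I$, so it stays in $I$. ∎

## 4 Discussion and Conclusion

Table 3 compares the work needed for the main rules. The rule-by-rule column is our own account of applying the method of [8, 9] directly to π-Core. Those papers treat other languages, and we have not made a line-by-line comparison with their developments.

**Table 3.** Structure of the soundness proofs

| Rules | Proof in [1] | Step-indexed or coinductive, rule by rule | This paper, given Lemma 1 |
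|---|---|---|---|
| Seq | imported from [3, 4] | a (co)induction over sequences | $X=\emptyset$ |
| EvtSeq | splitting and serialization of computations | as for Seq | $X=\emptyset$ |
| While | imported from [3, 4] | a further (co)induction, strengthened to partly executed bodies | one step from the loop head |
| EvtSet | simulation, serialization and a decomposition lemma | as for While, with partly executed events | one step from the event set |
| Par | conjoin and a compositionality lemma | a further (co)induction with the product invariant | one step from the same invariant |

Compared with [1], the imported soundness theorem, the three relations on computations and the two decomposition lemmas all disappear.

Compared with the rule-by-rule method, there are two savings. First, clause (c) of Definition 2 lets a verified term return into the set $X$ that is still being verified. The arguments for sequencing and iteration thus merge, and While becomes about as short as Cond. Second, safety is plain unreachability. Conseq, IntPost, Inner and the passage back to computations can therefore be read off the definition. With a recursively defined predicate they require further (co)inductions or an equivalence theorem.

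The proof given here is on paper, whereas that of [1] is checked in Isabelle/HOL. Natural next steps are to mechanise it and to adapt it to the richer event language of [5].
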